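\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\range}{range}

\title{Scalarization Beyond Linear Networks:\\ Which Architectures Allow Full Exploration?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
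\maketitle

\begin{abstract}
Linear scalarization trains a multi-task model by minimizing a weighted sum of the task losses. For convex losses, varying the weights explores the entire Pareto front. Hu et al.\ (2023) showed that this can fail for linear networks and left nonlinear networks open. We study an arbitrary shared encoder with $q$ output features, linear heads and squared loss. In the under-parametrized regime of $k>q$ tasks, and under mild regularity assumptions, we determine \emph{all} encoders for which scalarization explores the Pareto front for every choice of labels. There are exactly two kinds. Either the feature spaces of the encoder form a round sphere, in which case all its features together span at most $2q$ dimensions, or $k=q+1$ and the encoder is equivalent to one linear neuron over the real numbers, the complex numbers or the quaternions. For every other encoder, of any depth, there is an open set of labels on which some Pareto optimum is missed by all weights. We also prove that at any width two tasks suffice for failure, once the features of a network with $d$ parameters span more than $d(d+5)/2$ dimensions. The quadratic order is optimal.
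\end{abstract}

\section{Introduction}

A typical multi-task learning (MTL) model consists of an encoder shared by all tasks and one head per task \citep{caruana}. When the encoder cannot serve every task at once, the learner has to choose a point on the Pareto front. The usual tool is \emph{linear scalarization}, which minimizes a convex combination of the losses. Specialized multi-task optimizers (SMTOs) work with the vector of losses instead \citep{desideri,sener}, but large empirical studies have found well-tuned scalarization to be just as good \citep{kurin,xin}. The standard theoretical argument for scalarization is that it reaches every Pareto optimum when the losses are convex. \citet{xin} asked whether the non-convexity of neural networks destroys this guarantee.

\citet{hu} answered the question for linear networks with $k$ tasks and hidden width $1$ or $k-1$, by characterizing the labels for which full exploration holds. They expressed the belief that the obstruction is universal, and listed nonlinear networks as an open problem. Their examples do not transfer directly, since changing the encoder changes the Pareto optima as well as their competitors. Non-convexity alone does not decide the matter either: a linear network of width one with two tasks is non-convex and always allows full exploration. This leads to the following question.
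\begin{quote}\itshape
For which shared encoders can scalarization reach every Pareto optimum, whatever the labels are?
\end{quote}
These are the architectures for which the guarantee of the convex theory survives. Our contributions are as follows.
\begin{enumerate}
\item We identify two families of non-convex encoders that retain the guarantee. They come from Clifford systems and from the Hopf fibrations (Section~\ref{sec:exceptions}).
\item We prove that there are no others when tasks outnumber features (Section~\ref{sec:necessary}). The theorem covers all encoders built from the standard operations of deep learning, and every width $q<k$. In particular, the guarantee fails for multilayer perceptrons with $2\le q<k$ on more than $2q$ distinct inputs.
\item We prove that the guarantee fails with two tasks, at any width, once the number of linearly independent features available to the network is quadratic in its number of parameters. The threshold is sharp up to a constant factor (Section~\ref{sec:two}).
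\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\textbf{Problem setup.}\quad
Fix $n$ inputs shared by $k$ regression tasks. The encoder has a finite-dimensional parameter $\theta$, and the columns of the matrix $\Phi_\theta$ are its features evaluated on the inputs. Task $i$ has labels $y_i\in\R^n$, a linear head $a_i$, and loss $\|\Phi_\theta a_i-y_i\|^2$. A bias in the heads counts as a constant feature. The \emph{width} $q$ is the largest rank of $\Phi_\theta$. \citet{hu} study the case of a linear encoder.

\textbf{Notation.}\quad
We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ for the operator norm, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. We identify subspaces with their projections.

\textbf{Feature spaces.}\quad
With the best head, the loss of task $i$ is $\|y_i\|^2-y_i^\top Py_i$, where $P$ projects onto $\range\Phi_\theta$. Let $\cV$ be the closure of the set of these projections, so that all infima are attained. Its members are the \emph{feature spaces}. We write $\cV_{\max}$ for those that are maximal under inclusion, $\cH\subseteq\R^n$ for the span of all of them, and $r=\dim\cH$.

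\textbf{Pareto optimality and full exploration.}\quad
A feature space is \emph{Pareto optimal} if no other one is at least as good on all tasks and better on some task. It is \emph{supported} if it maximizes $\sum_i\lambda_iy_i^\top Py_i$ over $P\in\cV$ for some weights $\lambda_i\ge0$ with $\sum_i\lambda_i=1$. \emph{Full exploration} holds for $Y=(y_1,\dots,y_k)$ if every Pareto optimum is supported. This definition favors scalarization, since it allows zero weights and arbitrary tie-breaking.

\begin{definition}
An encoder is \emph{$k$-scalarizable} if full exploration holds for every $Y\in\R^{n\times k}$.
\end{definition}

The following elementary facts are proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
(a) $P$ is unsupported if and only if some $Z\in\conv\cV$ has $y_i^\top(Z-P)y_i>0$ for all $i$.
(b) The set of labels for which full exploration fails is open.
(c) A $k$-scalarizable encoder is $k'$-scalarizable for all $k'\le k$.
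\end{lemma}

By (a), a missed Pareto optimum is suboptimal for every weighted sum by a uniform margin. Thus failure is not an artifact of exact minimization, or of taking the closure.

\begin{assumption}[Tameness]\label{ass:tame}
The map $\theta\mapsto\Phi_\theta$ is definable in an o-minimal expansion of the real field.
\end{assumption}

This holds for every finite composition of affine layers, convolutions, ReLU, max-pooling, normalization, sigmoid, tanh, softmax attention and GELU \citep{wilkie,speissegger}.

\begin{assumption}[Feature learning]\label{ass:learn}
There are infinitely many feature spaces of dimension $q$.
\end{assumption}

This only excludes encoders that, at full rank, are frozen up to a finite choice.

\section{Linear scalarization through the lens of the shared encoder}

We first treat the under-parametrized regime $q<k$, and then turn to wide encoders.

\subsection{Two exceptional families}\label{sec:exceptions}

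\begin{definition}
An encoder has type \texttt{E1} if $\cV_{\max}$ is a round sphere of positive dimension in an affine subspace of the symmetric matrices. It has type \texttt{E2} if a linear isometry $\cH\cong\F^m$ identifies $\cV_{\max}$ with the set of all lines $s\F$, where $m\ge3$ and $\F$ is $\R$, $\mathbb C$ or the quaternions $\mathbb H$.
\end{definition}

In type \texttt{E1}, write the sphere as $P(x)=P_0+\sum_jx_jB_j$ with $\|x\|=1$. Idempotence of $P(\pm x)$ gives the Clifford relations $B_iB_j+B_jB_i=2\delta_{ij}(P_0-P_0^2)$. Examples are the real, complex, quaternionic or octonionic lines in a plane. Since $P(x)+P(-x)=2P_0$ for every $x$,
\begin{equation}\label{eq:2q}
r=\operatorname{rank}P_0\le 2q\qquad\text{in type \texttt{E1}.}
\end{equation}
In type \texttt{E2} we have $q=\dim_\R\F\in\{1,2,4\}$, and the feature spaces are those of a single $\F$-linear neuron.

\begin{theorem}[Sufficiency]\label{thm:suff}
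An encoder of type \texttt{E1} is $k$-scalarizable for every $k$. An encoder of type \texttt{E2} is $(q+1)$-scalarizable.
\end{theorem}

\textbf{Proof sketch of Theorem~\ref{thm:suff}.}\quad
By Lemma~\ref{lem:basic}(a), it suffices to turn a mixture that beats $P$ on all tasks into a single feature space that does so. On a sphere, we extend the ray from $P$ through the mixture. For \texttt{E2} we use rank reduction, and this half of the theorem is essentially classical \citep{brickman,auyeung}. Details are in Appendix~\ref{app:suff}.

\subsection{Necessary and sufficient conditions on the architecture}\label{sec:necessary}

We can now state the main result, whose full proof is in Appendix~\ref{app:main}.

\begin{theorem}[Classification]\label{thm:main}
Let $k>q$. Under Assumptions~\ref{ass:tame} and~\ref{ass:learn}, an encoder is $k$-scalarizable if and only if it has type \texttt{E1}, or it has type \texttt{E2} and $k=q+1$. In every other case, full exploration fails on a nonempty open set of labels.
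\end{theorem}

\textbf{Proof sketch of Theorem~\ref{thm:main}.}\quad
Fix a feature space $V$ near which $\cV$ is smooth, and a direction $w\perp V$. Consider $q+1$ tasks that span $V\oplus\R w$, and increase the emphasis on $w$ until $V$ is about to stop being optimal. Many label sets give this same weighted sum. Applying full exploration to suitable perturbations of them produces a whole continuum of feature spaces tied with $V$.

The ties force every nonzero tangent vector of $\cV$ at $V$ to move all features that move at all. Linear algebra then leaves two cases. In one, the inversion of $\cV_{\max}$ about $V$ is an affine space, so $\cV_{\max}$ is a sphere. In the other, after a common frozen part is removed, the feature spaces partition a unit sphere into parallel great spheres, and are therefore $\F$-lines. An explicit example with $\dim_\R\F+2$ tasks excludes the frozen part and forces $k=q+1$.

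\begin{remark}
The hypothesis $k>q$ cannot be relaxed. A linear encoder with $k\le q$ serves all tasks optimally at once, so it is $k$-scalarizable.
\end{remark}

\subsection{Wide encoders: two tasks suffice}\label{sec:two}

Tasks also compete when the last layer is wide but the network has few parameters relative to the data. The next theorem, proved in Appendix~\ref{app:two}, has no condition on $q$.

\begin{theorem}\label{thm:two}
Let $d$ be the number of parameters of the encoder together with two heads. Under Assumption~\ref{ass:tame}, if $r>d(d+5)/2$, then for every $k\ge2$ full exploration fails on a nonempty open set of labels. On the other hand, there are $2$-scalarizable encoders with $r=d^2/8$ and $d$ arbitrarily large.
\end{theorem}

\textbf{Proof sketch of Theorem~\ref{thm:two}.}\quad
We find a pair of predictions at which the two tasks conflict to first order, which determines the only weights that could support it. We then add to the first label a large component that the network cannot see up to second order. A distant model exploits this component and wins the weighted sum. However, any such model must give up accuracy on the second task, so the original pair is Pareto optimal. Piecewise linear prediction sets need a separate argument.

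\begin{corollary}[Multilayer perceptrons]\label{cor:mlp}
Let Assumptions~\ref{ass:tame} and~\ref{ass:learn} hold. Suppose that the last shared layer is fully connected, with biases and a continuous non-polynomial activation, and that some setting of the earlier layers keeps the $n$ inputs distinct. Then the encoder is not $k$-scalarizable if $2\le q<k$ and $n>2q$, or if $k\ge2$ and $n>d(d+5)/2$.
\end{corollary}

\begin{proof}
Fix such a setting of the earlier layers. The possible neurons of the last layer span $\R^n$ \citep[Theorem 5.1]{pinkus}, so $r=n$, and the second case is Theorem~\ref{thm:two}. In the first case, \eqref{eq:2q} excludes \texttt{E1}. Exchanging one neuron gives two distinct $q$-dimensional feature spaces with nonzero intersection, which excludes \texttt{E2}.
\end{proof}

\section{Discussion}

\textbf{The open question of \citet{xin}.}\quad
In both regimes studied here, the convex guarantee is false for standard neural networks. When $q<k$, no choice of depth, activation or attention mechanism restores it, short of collapsing the encoder to \texttt{E1} or \texttt{E2}. In these regimes, any proof of full exploration must therefore use properties of the labels.

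\textbf{Beyond non-convexity.}\quad
The exceptional encoders have non-convex prediction sets and conflicting tasks. What distinguishes them is that the ties in our proof come in families large enough to contain every intermediate trade-off. Theorem~\ref{thm:main} shows that this property is rigid.

\textbf{A criterion for practitioners.}\quad
Concatenate the feature matrices from a few parameter settings. If the result has rank above $2q$, then \eqref{eq:2q} and Theorem~\ref{thm:main} rule out the guarantee for all $k\ge q+2$, and also for $k=q+1$ unless $q\in\{1,2,4\}$.

\section{Limitations and future directions}

\textbf{Limitations.}\quad
We classify architectures, whereas \citet{hu} classify labels for a fixed architecture, so neither result contains the other. We do not bound the measure of the bad labels or the size of the gap. We assume shared inputs, linear heads and unregularized squared loss. The results concern global minimizers, and do not assert that any SMTO converges to the missed optima.

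\textbf{Future directions.}\quad
A classification for $k\le q$ and $r\le d(d+5)/2$ remains open. The example in Theorem~\ref{thm:two} shows that new exceptions occur there. It would also be valuable to find conditions on real labels that keep the gap small.

\section{Related work}

\textbf{Exploration of the Pareto front.}\quad
Convexity is the classical sufficient condition \citep{boyd}. Without convexity, \citet{klemenc} show that almost every weight vector selects a unique loss vector, which does not address the points that are never selected. The closest work is \citet{hu}, from which we take the problem and its formulation in terms of projections. We know of no earlier classification over nonlinear encoders.

\textbf{Hidden convexity.}\quad
Convexity of joint ranges of real, complex and quaternionic Hermitian forms goes back to \citet{brickman} and \citet{auyeung}, and \citet{binding} derived it from the Hopf fibrations. Theorem~\ref{thm:main} can be read as a converse, since it recovers these fibrations from full exploration. Rank reduction \citep{barvinok,pataki} also underlies exactness results for fair PCA and other rank-constrained problems \citep{tantipongpipat,lixie}. The rotations in Lemma~\ref{lem:tie} follow the rank-one decomposition of \citet{sturm}.

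\textbf{Geometry of families of subspaces.}\quad
The characterization of the Hopf fibrations by parallel fibers is due to \citet{wong} and \citet{wolf}; see also \citet{gluck}. We reprove the case we need. Lemma~\ref{lem:dich} uses an argument of \citet{flanders}. The second-order dimension count in Theorem~\ref{thm:two} is modeled on the codimension bound for tight immersions \citep{kuiper}. Label perturbations that a network cannot see locally were used by \citet{christof} to construct spurious local minima.

\section{Conclusion}

We determined the under-parametrized architectures for which scalarization always explores the Pareto front. They are spheres of feature spaces, and single real, complex or quaternionic neurons with two, three or five tasks, respectively. At any width, a sufficiently rich set of features makes scalarization fail with two tasks. The limitation found in linear networks is thus shared by essentially all nonlinear ones in these regimes.

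\appendix

\section{Omitted details from Sections~\ref{sec:prelim} and~\ref{sec:exceptions}}

\subsection{Background on tame sets}

Call a point of a set \emph{regular} if the set is a $C^2$ submanifold near that point. We use the following standard consequences of cell decomposition \citep{dries}.
\begin{itemize}
\item Sets obtained from definable sets by first-order formulas, including images and closures, are definable. They have finitely many connected components.
\item The regular points of a nonempty definable set form a relatively open dense definable subset, whose complement has smaller dimension. An infinite definable set has positive dimension.
\item Closures and definable images do not increase dimension. A definable $C^1$ map whose differential has rank below $e$ everywhere has image of dimension below $e$.
\item A definable subset of full dimension in a definable manifold has nonempty interior.
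\end{itemize}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\begin{proof}
(a) $P$ is unsupported exactly when $\min_\lambda\max_{Z\in\conv\cV}\sum_i\lambda_iy_i^\top(Z-P)y_i>0$. Apply the minimax theorem.

(b) Suppose that full exploration holds for labels $Y_j\to Y$, and let $P$ be Pareto optimal for $Y$. By compactness there is a Pareto optimum $P_j$ for $Y_j$ that is at least as good as $P$ on all tasks of $Y_j$. It is supported by some $\lambda^{(j)}$. Pass to a subsequence with $(P_j,\lambda^{(j)})\to(P',\lambda)$. For the labels $Y$, the point $P'$ is supported by $\lambda$ and is at least as good as $P$. Hence it has the same losses as $P$, and $P$ is supported.

(c) Repeating a task changes neither the Pareto optima nor the supported points.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:suff}}\label{app:suff}

\begin{proof}
Suppose that $P$ is Pareto optimal and unsupported, and take $Z$ from Lemma~\ref{lem:basic}(a). By enlarging feature spaces, we may assume $P\in\cV_{\max}$ and $Z\in\conv\cV_{\max}$.

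In type \texttt{E1}, the ray from $P$ through $Z$ leaves the ball $\conv\cV_{\max}$ at a point $P+t(Z-P)\in\cV_{\max}$ with $t\ge1$. This point dominates $P$, a contradiction.

In type \texttt{E2}, $\conv\cV_{\max}$ is the set of positive semi-definite Hermitian matrices over $\F$ with trace one. Among those $Z'$ in this set for which $y_i^*(Z'-Z)y_i$ is independent of $i$, maximize the common value. The maximum is non-negative and is attained at an extreme point $Z'$. Counting the trace, there are $k=q+1$ linear constraints. If $Z'$ had rank at least two over $\F$, the Hermitian matrices supported on its range would have real dimension at least $q+2$. We could then perturb $Z'$ in two opposite feasible directions. So $Z'$ has rank one, lies in $\cV_{\max}$, and dominates $P$, a contradiction.
\end{proof}

\section{Omitted details from Section~\ref{sec:necessary}}\label{app:main}

By Theorem~\ref{thm:suff} and Lemma~\ref{lem:basic}(b), only the necessity in Theorem~\ref{thm:main} remains. Throughout this appendix the encoder is $k$-scalarizable for some $k>q$, and hence $(q+1)$-scalarizable.

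Let $\cV_q$ be the set of $q$-dimensional feature spaces. It is open and closed in $\cV$. A \emph{base point} is a regular point of $\cV_q$ whose tangent space has dimension $p\ge1$. Base points exist by Assumptions~\ref{ass:tame} and~\ref{ass:learn}. The results of Appendices~\ref{app:rescale}--\ref{app:dich} hold at every base point $P=\Pi_V$.

\subsection{Rescaled competitors}\label{app:rescale}

With respect to $\R^n=V\oplus V^\perp$, write
\[
[S,M,C]=\begin{pmatrix}-S&M^\top\\ M&C\end{pmatrix}.
\]
For $P'\in\cV\setminus\{P\}$, put $\tau=q-\tr(PP')>0$ and $D=(P'-P)/\tau=[S,M,C]$. Let $\cD$ be the set of these matrices. Since $P'$ is a projection of rank at most $q$,
\begin{equation}\label{eq:idem}
S=\tau(S^2+M^\top M),\qquad C=\tau(C^2+MM^\top),\qquad \tr S=1,\qquad \tr C\le1,
\end{equation}
and $\tr C=1$ exactly when $P'\in\cV_q$. In particular $S,C\succeq0$ and
\begin{equation}\label{eq:tau}
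1/\tau=\|S\|^2+\|M\|^2 .
\end{equation}
Thus $P'$ is a continuous function of $D$, and $\cD$ is closed.

The tangent vectors of $\cV$ at $P$ are the matrices $[0,E,0]$, where $E$ ranges over a $p$-dimensional space $T$ of linear maps $V\to V^\perp$. We identify $E$ with $[0,E,0]$. Decompose $M=N+E$ with $E\in T$ and $N\perp T$, and set $\pi D=[S,N,C]$.

\begin{lemma}\label{lem:infty}
For each unit $E\in T$ there is a matrix $D_\infty(E)=[E^\top E,N(E),EE^\top]$ with the following property. Every unbounded sequence in $\cD$ has a subsequence along which $\|M\|\to\infty$, $M/\|M\|\to E$ and $\pi D\to D_\infty(E)$ for some unit $E\in T$. Every unit $E\in T$ arises in this way.
\end{lemma}

\begin{proof}
The blocks $S$ and $C$ are bounded. If $\|M\|\to\infty$, then $\tau\to0$ and $\tau\|M\|^2\to1$ by \eqref{eq:tau}, and $P'\to P$ because $\|P'-P\|^2\le2\tau$. Near $P$, the set $\cV$ is the graph over $T$ of a $C^2$ map $g$ with $g(0)=0$ and $dg(0)=0$. This means that $\tau\,\pi D=g(\tau(M-N))$. Hence any limit $E$ of $M/\|M\|$ lies in $T$, and Taylor's formula gives $\pi D\to\frac12d^2g(0)(E,E)$. The diagonal blocks of this limit follow from \eqref{eq:idem}. For the last claim, take a curve in $\cV$ with velocity $E$.
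\end{proof}

Consequently $\cK=\conv\overline{\pi\cD}$ is compact and contains every $D_\infty(E)$. Also $\cD\subseteq\cK+T$, and all points of $\cK$ have $S\succeq0$ and $\tr S=1$.

\begin{lemma}\label{lem:dom}
If $D\in\cK+T$ satisfies $y_j^\top Dy_j>0$ for $j=1,\dots,q+1$, then some $D'\in\cD$ satisfies $y_j^\top D'y_j\ge0$ for all $j$.
\end{lemma}

\begin{proof}
Suppose that $P$ is supported by $\lambda$ for these labels, and let $\Sigma=\sum_j\lambda_jy_jy_j^\top$. Then $\Sigma\perp T$, and $\ip\Sigma\cdot\le0$ on $\cD$, hence on $\cK+T$. This contradicts $\ip\Sigma D>0$. So $P$ is unsupported, and by full exploration some $P'\ne P$ dominates it.
\end{proof}

\subsection{Ties come in families}

For $w\in V^\perp$, let $\Lambda_w=\{E^\top w:E\in T\}\subseteq V$. Recall that a nonempty compact convex set in a Euclidean space is the closed convex hull of its exposed points (Straszewicz's theorem).

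\begin{lemma}\label{lem:tie}
Let $A\succ0$ on $V$, let $u\in\R^n$ have $w=(I-P)u\neq0$, and put $\Sigma=A+uu^\top$. Suppose that $\Sigma\perp T$ and $\max_{D\in\cK}\ip\Sigma D=0$. Suppose also that $u=w$, or that $E\mapsto E^\top w$ is injective on $T$. Let $(S_*,N_*)$ be an exposed point of
\[
\mathcal F=\{(S,N):\ D=[S,N,C]\in\cK\text{ and }\ip\Sigma D=0\text{ for some }C\}.
\]
Then the following hold for every $\mu\in\Lambda_w$.
\begin{enumerate}
\item[(a)] There is $D=[S_*,N_*+E,C]\in\cD$ with $E\in T$, $E^\top w=\mu$ and $\ip\Sigma D=0$.
\item[(b)] If $\mu\ne0$, there is a unit $E\in T$ such that $E^\top w$ is a positive multiple of $\mu$, $\ip\Sigma{D_\infty(E)}=0$, and $(E^\top E,N(E))=(S_*,N_*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
First observe that
\begin{equation}\label{eq:nondeg}
\text{no unit $E\in T$ satisfies both $E^\top w=0$ and $\ip\Sigma{D_\infty(E)}=0$.}
\end{equation}
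This is clear in the injective case. If $u=w$, it follows from $\ip\Sigma{D_\infty(E)}=\|E^\top w\|^2-\ip A{E^\top E}$.

Choose $D_*=[S_*,N_*+E_*,C_*]\in\cK+T$ with $E_*\in T$, $E_*^\top w=\mu$ and $\ip\Sigma{D_*}=0$.

\textbf{Step 1: perturbing $\Sigma$.}\quad
Since $\tr S=1$ on $\cK$, every affine function of $(S,N)$ on $\cK$ has the form $\ip\Gamma D$, where
\[
\Gamma=\begin{pmatrix}A'&B^\top\\B&0\end{pmatrix},\qquad B\perp T .
\]
Choose $\Gamma$ so that this function is zero at $(S_*,N_*)$ and negative on the rest of $\mathcal F$. For small $\eps>0$, let
\[
A_\eps=A+\eps A'-\eps^{3/2}I,\qquad J_\eps=\begin{pmatrix}I\\ \eps BA_\eps^{-1}\end{pmatrix},\qquad \Sigma_\eps=J_\eps A_\eps J_\eps^\top+uu^\top .
\]
Then $\Sigma_\eps=\Sigma+\eps\Gamma-\eps^{3/2}P+\eps^2BA_\eps^{-1}B^\top$, and each term is orthogonal to $T$. Uniformly for $D\in\cK+T$, we therefore have
\begin{equation}\label{eq:expand}
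\ip{\Sigma_\eps}D=\ip\Sigma D+\eps\ip\Gamma D+\eps^{3/2}+O(\eps^2).
\end{equation}
In particular $\eta_\eps=\ip{\Sigma_\eps}{D_*}/(q+1)$ is positive and tends to zero.

\textbf{Step 2: choosing the labels.}\quad
Take an orthonormal basis $e_1,\dots,e_q$ of $V$ that avoids the proper subspace $\ker(S_*A^{1/2})$, and let $v_j=J_\eps A_\eps^{1/2}e_j$. Then $\Sigma_\eps=\sum_jv_jv_j^\top+uu^\top$, and each $v_j^\top D_*v_j$ has a negative limit as $\eps\to0$. Starting from $u_0=u$, define
\[
y_j=\cos\varphi_j\,v_j+\sin\varphi_j\,u_{j-1},\qquad u_j=-\sin\varphi_j\,v_j+\cos\varphi_j\,u_{j-1}\qquad(1\le j\le q),
\]
and $y_{q+1}=u_q$. Rotations preserve the sum of outer products, so $\sum_jy_jy_j^\top=\Sigma_\eps$.

We choose the angles successively so that $y_j^\top D_*y_j=\eta_\eps$. At $\varphi_j=0$ the left side has a negative limit. At $\varphi_j=\pi/2$ it equals $(q+2-j)\eta_\eps-\sum_{i\ge j}v_i^\top D_*v_i$, which has a positive limit. So a suitable $\varphi_j\in(0,\pi/2)$ exists, and it stays away from both endpoints as $\eps\to0$. The equality $y_{q+1}^\top D_*y_{q+1}=\eta_\eps$ then holds automatically.

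Along a subsequence, $y_j\to a_j+b_jw$ with $a_j\in V$. Each $b_j$ is a product of sines and cosines of the limiting angles, so $b_j\ne0$. The $a_j$ span $V$, because $\sum_ja_ja_j^\top\succeq A$.

\textbf{Step 3: passing to the limit.}\quad
Lemma~\ref{lem:dom} gives $D_\eps\in\cD$ with $y_j^\top D_\eps y_j\ge0$ for all $j$. Sum these inequalities, and use \eqref{eq:expand} and $\ip\Sigma{D_\eps}\le0$. We obtain
\[
y_j^\top D_\eps y_j\to0,\qquad \ip\Sigma{D_\eps}\to0,\qquad \liminf\ip\Gamma{D_\eps}\ge0 .
\]
By compactness of $\cK$ and the choice of $\Gamma$, the last two relations give $(S_\eps,N_\eps)\to(S_*,N_*)$.

If $D_\eps$ were unbounded, Lemma~\ref{lem:infty} would give a unit $E\in T$ with $\ip\Sigma{D_\infty(E)}=0$. Dividing the first relation by $\|M_\eps\|$ would give $b_jw^\top Ea_j=0$ for all $j$, so $E^\top w=0$. This contradicts \eqref{eq:nondeg}.

Hence a subsequence converges to some $D=[S_*,N_*+E,C]\in\cD$ with $E\in T$ and $\ip\Sigma D=0$. From $\ip\Sigma{D-D_*}=0$ and $\Sigma\perp T$ we get $w^\top(C-C_*)w=0$. The quadratic forms $D$ and $D_*$ both vanish at every $a_j+b_jw$, so $b_jw^\top(E-E_*)a_j=0$ for all $j$. Thus $E^\top w=\mu$, which proves (a).

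For (b), apply (a) to $t\mu$, let $t\to\infty$, and use Lemma~\ref{lem:infty}. The resulting $E^\top w$ is a non-negative multiple of $\mu$, and it is nonzero by \eqref{eq:nondeg}.
\end{proof}

\subsection{A dichotomy for the tangent space}\label{app:dich}

Define
\[
V_0=\bigcap_{E\in T}\ker E,\qquad V_1=V\cap V_0^\perp,\qquad l=\dim V_1\ge1,\qquad X=\sum_{E\in T}\range E .
\]
For $v\in V$ write $Tv=\{Ev:E\in T\}$. For $A\succ0$ on $V$ and $w\in V^\perp$, put
\[
\gamma(A,w)=\max_{E\in T\setminus\{0\}}\frac{\|E^\top w\|^2}{\ip A{E^\top E}} .
\]

\begin{lemma}\label{lem:ineq}
For all $A\succ0$, $w\in V^\perp$, $[S,N,C]\in\cK$, $E\in T$ and $v\in V$,
\begin{align}
w^\top Cw&\le\gamma(A,w)\ip AS,\label{eq:global}\\
\|E^\top w\|\,\|\Pi_{\Lambda_w}v\|&\le\|\Pi_{Tv}w\|\,\|Ev\|.\label{eq:local}
\end{align}
If $w\not\perp X$, then Lemma~\ref{lem:tie} applies to $\Sigma=\gamma(A,w)A+ww^\top$.
\end{lemma}

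\begin{proof}
Let $w\not\perp X$ and $\gamma^*=\max_{\cK}w^\top Cw/\ip AS$. Since $\cK$ contains every $D_\infty(E)$, we have $\gamma^*\ge\gamma(A,w)>0$. Lemma~\ref{lem:tie} applies to $\gamma^*A+ww^\top$. After rescaling, part (b) gives for each nonzero $\mu\in\Lambda_w$ an $E'\in T$ with
\begin{equation}\label{eq:attain}
E'^\top w=\mu,\qquad \|\mu\|^2=\gamma^*\ip A{E'^\top E'} .
\end{equation}
Hence $\gamma^*=\gamma(A,w)$. This proves the last claim and \eqref{eq:global}, which extends to all $w$ by continuity.

For \eqref{eq:local} we may assume $\mu=\Pi_{\Lambda_w}v\ne0$. Take $A=vv^\top+\delta I$ in \eqref{eq:attain}. Then $\gamma(A,w)\|E'v\|^2\le\|\mu\|^2$, while
\[
\|\mu\|^2=\ip\mu v=w^\top E'v\le\|\Pi_{Tv}w\|\,\|E'v\| .
\]
So $\gamma(A,w)\le\|\Pi_{Tv}w\|^2/\|\mu\|^2$. Insert this into $\|E^\top w\|^2\le\gamma(A,w)(\|Ev\|^2+\delta\|E\|^2)$ and let $\delta\to0$.
\end{proof}

Call $w\in V^\perp$ \emph{generic} if $\dim\Lambda_w$ is as large as possible. Generic vectors are dense, and they are not orthogonal to $X$.

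\begin{lemma}\label{lem:dich}
Every nonzero $E\in T$ is injective on $V_1$. Let $w$ be generic. If $p\le l$, then $E\mapsto E^\top w$ is injective on $T$. If $p>l$, then $\Lambda_w=V_1$.
\end{lemma}

\begin{proof}
Suppose that $Ev=0$ with $0\neq v\in V_1$. Since $Tv\ne0$, the vectors $w\not\perp Tv$ are dense. They satisfy $\Pi_{\Lambda_w}v\ne0$, so \eqref{eq:local} gives $E^\top w=0$. Thus $E=0$.

Now let $w$ be generic, and suppose that $E^\top w=0$ for some nonzero $E\in T$. For any $w'$ and small $t\ne0$, the space $\Lambda_{w+tw'}$ contains $E^\top w'$, as well as vectors close to a basis of $\Lambda_w$. Maximality of $\dim\Lambda_w$ forces $E^\top w'\in\Lambda_w$. Hence $\Lambda_w\supseteq\range E^\top=V_1$. So the map $T\to V_1$ given by $E\mapsto E^\top w$ is injective or surjective, and the claim follows by comparing dimensions.
\end{proof}

\subsection{The case \boldmath$p>l$ at some base point}

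\textbf{Step 1: the tangent maps are conformal.}\quad
Let $v\in V_1$ be any unit vector. By Lemma~\ref{lem:dich} and \eqref{eq:local}, we have $\|E^\top w\|\le\|\Pi_{Tv}w\|\,\|Ev\|$ for generic $w$, and hence for all $w$. So $\range E\subseteq Tv$ and $\|E\|_{\rm op}=\|Ev\|$. It follows that $E\mapsto Ev$ is an isomorphism $T\to X$, and that
\[
E^\top E=\frac{\|E\|^2}{l}\,\Pi_{V_1},\qquad \gamma(A,w)=\frac{\|\Pi_Xw\|^2}{\ip A{\Pi_{V_1}}} .
\]
Now \eqref{eq:global} shows that every feature space lies in $V\oplus X$, and that
\begin{equation}\label{eq:hopf}
S\succeq\|C\|_{\rm op}\,\Pi_{V_1}\qquad\text{for all }[S,M,C]\in\cD .
\end{equation}
Put $\cH_1=V_1\oplus X$, a space of dimension $l+p>2l$.

\textbf{Step 2: the feature spaces cover $\cH_1$.}\quad
We claim that for all nonzero $a\in V_1$ and $w\in X$, the set $\cV_q$ contains the graph of a linear map $G:V\to X$ with
\begin{equation}\label{eq:graph}
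Ga=w,\qquad G^\top G=\frac{\|w\|^2}{\|a\|^2}\,\Pi_{V_1}.
\end{equation}
Apply Lemma~\ref{lem:tie} to $\Sigma=(\|w\|^2/l)P+ww^\top$. Here $\Lambda_w=V_1$, since $w\in Tv$ for every nonzero $v\in V_1$. Part (b) gives $S_*=\Pi_{V_1}/l$. By \eqref{eq:idem}, each $D$ from part (a) has $MV_0=0$, so $N_*^\top w\in V_1$. We can therefore choose $\mu$ so that $M^\top w=a/l$.

From $\ip\Sigma D=0$ we get $w^\top Cw=\|w\|^2/l$, and \eqref{eq:hopf} gives $\|C\|_{\rm op}\le1/l$. Thus $Cw=w/l$, and the feature space $P'=P+\tau D$ contains $P'w=(\tau/l)(a+w)$. Since $M\ne0$, \eqref{eq:tau} gives $\tau<l$. So $PP'P=\Pi_{V_0}+(1-\tau/l)\Pi_{V_1}$ is invertible on $V$. Hence $P'$ is the graph of a map $G$ with $(I+G^\top G)^{-1}=PP'P$ on $V$ and $Ga=w$. This proves \eqref{eq:graph}.

By compactness, every vector of $\cH_1$ lies in a member of $\cV_q$.

\textbf{Step 3: nearby base points.}\quad
Fix a unit $v\in V_1$. Feature spaces near $P$ are graphs of maps $G:V\to X$. The map $G\mapsto Gv$ is injective on a neighborhood of $P$ in $\cV$, since its differential is $E\mapsto Ev$. So all feature spaces near $P$, other than $P$, are among the graphs \eqref{eq:graph} with $a=v$.

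Thus the members of a small neighborhood of $P$ have the form $V_0\oplus W$, with $W\subset\cH_1$ and $\dim W=l$. Let $\mathcal W$ be the set of these $W$. By \eqref{eq:graph}, their union contains a neighborhood of $v$ in $\cH_1$. At $V_0\oplus W$ the tangent maps vanish on $V_0$, and by continuity their common kernel is no larger if the neighborhood is small. Hence $p>l$ there too, and \eqref{eq:hopf} holds at this base point with $W$ in place of $V_1$.

\textbf{Step 4: all principal angles are equal.}\quad
Let $U\in\cV_q$ and $W\in\mathcal W$. For two subspaces of equal dimension, $\tau\|C\|_{\rm op}$ and $\tau\|S\|_{\rm op}$ both equal the squared sine of the largest principal angle. So \eqref{eq:hopf} says that $W$ lies in the eigenspace for the smallest eigenvalue of the compression of $\Pi_U$ to $V_0\oplus W$.

In particular $\Pi_UV_0\perp W$. As the $W$ span $\cH_1$, we get $U=(U\cap V_0)\oplus(U\cap\cH_1)$. If $U\not\supseteq V_0$, the smallest eigenvalue is zero, so $U\perp W$ for all $W$. Then $U\subseteq V_0$, contradicting $\dim U=q$.

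Therefore $U=V_0\oplus U_1$, where $U_1\subset\cH_1$ has dimension $l$, and for each $W\in\mathcal W$ the principal angles between $U_1$ and $W$ are all equal. We call the spaces $U_1$ \emph{fibers}.

Let $\mathcal A=\operatorname{span}\{\Pi_W:W\in\mathcal W\}$. Every quadratic form in $\mathcal A$ is constant on the unit sphere of each fiber. So is the quadratic map
\[
\Psi(z)=l\,\Pi_{\mathcal A}(zz^\top),\qquad z\in\cH_1 .
\]
Averaging over an orthonormal basis of $W\in\mathcal W$ shows that $\Psi(z)=\|z\|^2\Pi_W$ for $z\in W$. The polynomial identities
\[
\Psi(z)^2=\|z\|^2\Psi(z),\qquad \Psi(z)z=\|z\|^2z,\qquad \tr\Psi(z)=l\|z\|^2
\]
thus hold on an open set, and hence on all of $\cH_1$. On the unit sphere of a fiber $U_1$, the constant value of $\Psi$ is then a rank-$l$ projection that fixes $U_1$, so it equals $\Pi_{U_1}$.

We conclude that every unit $z\in\cH_1$ lies in exactly one fiber, whose projection is $\Psi(z)$. Since $\Psi(z)\in\mathcal A$, the principal angles between any two given fibers are all equal.

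\textbf{Step 5: the fibers are $\F$-lines.}\quad
This step is the theorem of \citet{wong} and \citet{wolf}, and we include a short proof. For $w\in X$, the fiber through $v+w$ is the graph of a map $G_w:V_1\to X$ with $G_wv=w$ and $G_w^\top G_w=\|w\|^2I$. The map $G_w$ is the off-diagonal block of $\Psi(v+w)$. Being polynomial in $w$ and of operator norm $\|w\|$, it is linear in $w$.

Equality of principal angles means that $I+G_w^\top G_{w'}$ is a scalar multiple of an orthogonal map. Scaling $w'$ to infinity, the same holds for $G_w^\top G_{w'}$. In particular,
\begin{equation}\label{eq:kill}
G_w^\top G_{w'}v=0\quad\Longrightarrow\quad G_w^\top G_{w'}=0 .
\end{equation}
By \eqref{eq:kill} we can successively choose unit vectors $w_2,\dots,w_m$ such that $X$ is the orthogonal sum of the ranges of the $G_{w_j}$. Here $m\ge3$, since $p>l$. Identify the $j$-th summand with $V_1$ through $G_{w_j}$.

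If $w$ lies in the $j$-th summand, then so does the range of $G_w$, again by \eqref{eq:kill}. These maps $G_w$ form an $l$-dimensional space $\F_j$ of scalar multiples of orthogonal maps of $V_1$. It contains $I$, and $\alpha\mapsto\alpha v$ is a bijection $\F_j\to V_1$.

Let $i\ne j$ and $\alpha,\beta\in\F_i$, and choose $\zeta\in\F_j$ with $\zeta v=\alpha^\top\beta v$. Apply \eqref{eq:kill} to the two maps whose components in positions $i,j$ are $(\alpha,I)$ and $(\beta,-\zeta)$, and whose other components vanish. It gives $\alpha^\top\beta=\zeta\in\F_j$. Hence all $\F_j$ equal one space $\F$, which is closed under transposes and products.

So $\F$ is a finite-dimensional real associative division algebra. By Frobenius' theorem it is $\R$, $\mathbb C$ or $\mathbb H$. The multiplicative norm $\|\alpha v\|$ is its usual modulus, so we obtain an isometry $\cH_1\cong\F^m$. The graphs of the $G_w$ become the lines $(1,\alpha_2,\dots,\alpha_m)\F$. By continuity of $\Psi$,
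\[
\cV_q=\{V_0\oplus s\F:\ 0\neq s\in\F^m\}.
\]

\textbf{Step 6: smaller feature spaces.}\quad
Every member of $\cV_q$ is now a base point with $p>l$. Let $U\in\cV$ with $U\not\subseteq V_0$. Pick $u\in U\setminus V_0$ and a base point that contains $u$. If $U$ differs from this base point, its matrix in $\cD$ has $u^\top Su=0$. Then \eqref{eq:hopf} gives $C=0$, so $U$ is contained in the base point. Hence $\cV_{\max}=\cV_q$.

\textbf{Step 7: failure with $l+2$ tasks.}\quad
Let $b_1,\dots,b_{l+1}\in\F\cong\R^l$ be the vertices of a regular simplex centered at zero, with $|b_j|=2$. In $\F^3\subseteq\F^m$, take the labels
\[
y_0=(1,\,0,\,\tfrac19),\qquad y_j=(1,\,b_j,\,-\tfrac19)\quad(1\le j\le l+1).
\]
For unit $s$, the feature space $V_0\oplus s\F$ has gain $y_j^\top Py_j=|s^*y_j|^2$ on task $j$. At $s=e_1$ all gains are $1$.

If weights $\lambda$ supported $e_1$, it would be an eigenvector of $\sum_j\lambda_jy_jy_j^*$. The third coordinate of this condition gives $\lambda_0=1/2$. But then $e_2$ has weighted gain $2$. So $e_1$ is unsupported.

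Now suppose that a unit $s$ has all gains at least $1$. Put $\alpha=\bar s_1+\bar s_3/9$, $\beta=\bar s_1-\bar s_3/9$, $\sigma=|\beta|$ and $\rho=2|s_2|$. Then $|\alpha|\ge1$ and
\[
1\ge|s_1|^2+|s_2|^2+|s_3|^2=\tfrac12(|\alpha|^2+\sigma^2)+20|\alpha-\beta|^2+\tfrac14\rho^2 .
\]
So $\sigma\le1$, and $\sigma=1$ forces $s\in e_1\F$. Suppose that $\sigma<1$. The display gives
\[
1-\sigma\ge\tfrac12(1-\sigma^2)\ge20(1-\sigma)^2+\tfrac14\rho^2,
\]
so $\sigma\ge19/20$. The points $\bar s_2b_j$ form a centered regular simplex of inradius $\rho/l\ge\rho/4$. For some $j$ we therefore have $1\le|\beta+\bar s_2b_j|^2\le\sigma^2+\rho^2-\sigma\rho/2$, which implies $\rho>\sigma/2$. Then $1-\sigma>\sigma^2/16>1/20$, a contradiction. So $e_1$ is Pareto optimal.

The encoder is thus not $(l+2)$-scalarizable, and $k\le l+1$. Since $k>q\ge l$, we get $q=l$, $V_0=0$ and $k=q+1$. The encoder has type \texttt{E2}.

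\subsection{The case \boldmath$p\le l$ at every base point}

\textbf{Step 1: $D_\infty$ is constant.}\quad
Fix a base point and a generic $w$, and let $\Sigma=\gamma(I,w)P+ww^\top$. For a unit $E\in T$, apply Lemma~\ref{lem:tie}(b) with $\mu=E^\top w$. By the injectivity in Lemma~\ref{lem:dich}, the tangent vector that it returns is $E$ itself.

So every exposed point of $\mathcal F$ equals $(E^\top E,N(E))$ for every unit $E$. Hence this pair is a constant $(S_0,N_0)$, and $\mathcal F=\{(S_0,N_0)\}$. Moreover $\|E^\top w\|^2=\gamma(I,w)$ for all unit $E$ and generic $w$, so $EE^\top$ is a constant $C_0$. Thus $D_\infty(E)=D_0:=[S_0,N_0,C_0]$ for all unit $E$, and $\gamma(A,w)=w^\top C_0w/\ip A{S_0}$.

For $D=[S,M,C]\in\cD$, put $t=\inf_{A\succ0}\ip AS/\ip A{S_0}$. The definition of $t$ and \eqref{eq:global} give
\begin{equation}\label{eq:sandwich}
S\succeq tS_0,\qquad C\preceq tC_0 .
\end{equation}

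\textbf{Step 2: $\cV_q$ is a sphere.}\quad
If $D$ comes from $\cV_q$, then $S$, $C$, $S_0$ and $C_0$ all have trace one. So \eqref{eq:sandwich} forces $t=1$, $S=S_0$ and $C=C_0$. Then $\ip\Sigma D=0$, so $(S,N)\in\mathcal F$ and $D\in D_0+T$.

Conversely, Lemma~\ref{lem:tie}(a) and injectivity give a point $[S_0,N_0+E,C]\in\cD$ for every $E\in T$. Its parameter is $\tau(E)=(\|S_0\|^2+\|N_0\|^2+\|E\|^2)^{-1}$. The point with $E=0$ shows that $\tau(0)S_0\preceq I$. For $E\ne0$ we thus have $I-\tau(E)S_0\succ0$, so the corresponding feature space has dimension $q$, and $C=C_0$. Letting $E\to0$ shows that $D_0$ also comes from $\cV_q$.

For $P'\in\cV_q$ we have $\|P'-P\|^2=2\tau$, that is, $\tau=2/\|D\|^2$. Therefore
\[
\cV_q=\{P\}\cup\{P+2D/\|D\|^2:\ D\in D_0+T\}.
\]
The inversion of an affine subspace that misses the origin is a round sphere through the origin, with that point removed. Hence $\cV_q$ is a round sphere, and all its points are base points.

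\textbf{Step 3: smaller feature spaces.}\quad
Let $U\in\cV\setminus\cV_q$. We show that $U$ lies in a member of $\cV_q$. We may assume that some $u\in U$ lies outside the intersection of all members of $\cV_q$. Choose the base point $P$ to maximize $u^\top Pu$ over $\cV_q$, and use Steps 1 and 2 at this point. Maximality gives $uu^\top\perp T$ and $u^\top D_0u\le0$. Let $D=[S,M,C]\in\cD$ correspond to $U$.

Suppose that $w=(I-P)u\ne0$. Then $u^\top Du=\|w\|^2/\tau>0$. Also $w^\top Cw>0$, since $w\not\perp U$. By \eqref{eq:sandwich} we have $w^\top C_0w>0$, so $E\mapsto E^\top w$ is injective. Let $h=\max_{D'\in\cK}u^\top D'u>0$. Lemma~\ref{lem:tie}(b) applies to $hP+uu^\top$ and yields $u^\top D_0u=h$, a contradiction.

So $u\in U\cap V$, and $u^\top Su=0$. On the other hand $u^\top S_0u>0$, because some member of $\cV_q$ does not contain $u$. Now \eqref{eq:sandwich} gives $t=0$ and $C=0$, that is, $U\subseteq V$.

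Thus $\cV_{\max}=\cV_q$, and the encoder has type \texttt{E1}. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Omitted details from Section~\ref{sec:two}}\label{app:two}

\subsection{Proof of failure in Theorem~\ref{thm:two}}

By Lemma~\ref{lem:basic}, it suffices to assume that the encoder is $2$-scalarizable and reach a contradiction. We work with the prediction sets
\[
\cM_1=\bigcup_{V\in\cV}V,\qquad \cM_2=\bigcup_{V\in\cV}V\times V .
\]
They are the closures of the sets of predictions of the one-task and two-task networks. So they are definable and have dimension at most $d$. Pareto optimality and support can equivalently be read in $\cM_2$, with losses $\|f_i-y_i\|^2$. Since feature spaces are linear subspaces contained in $\cM_1$,
\begin{equation}\label{eq:pin}
\text{a feature space through a regular point $f$ of $\cM_1$ lies in the tangent space $T_f\cM_1$.}
\end{equation}

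\textbf{Step 1: $\cM_1$ is linear near a dense set of points.}\quad
Let $O$ be a nonempty, relatively open, definable subset of $\cM_1$ that is a $C^2$ manifold, of dimension $e$ say. The set $\mathcal Z=\cM_2\cap(O\times O)$ is relatively open in $\cM_2$ and contains the diagonal of $O\times O$. We claim that $\dim\mathcal Z=2e$.

Suppose that $\dim\mathcal Z<2e$. Write $\pi_1,\pi_2$ for the two coordinate projections. The second components of the regular points of $\mathcal Z$ are dense in $O$. So at some regular point $F=(f_1,f_2)$, the tangent space $\mathcal T$ satisfies $\dim\pi_2\mathcal T=e$. For $t\ne0$, the map $(g_1,g_2)\mapsto(g_2+tg_1,g_2)$ is a linear automorphism of $\cM_2$. Applying it with small $t$ keeps $F$ in $\mathcal Z$ and makes $\dim\pi_1\mathcal T=e$ as well.

As $\dim\mathcal T<2e$, there is a nonzero $(\nu_1,\nu_2)\in\pi_1\mathcal T\times\pi_2\mathcal T$ orthogonal to $\mathcal T$. On $\mathcal T$ we have $\ip{\nu_2}{z_2}=-\ip{\nu_1}{z_1}$. This functional is nonzero, since otherwise $\nu_i\perp\pi_i\mathcal T$ for both $i$.

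Choose a nonzero $w\in\cH$ orthogonal to $T_{f_2}\cM_1$, and to the first components of all first and second derivatives at $F$ of a local parametrization of $\cM_2$. This imposes at most $d+d+d(d+1)/2<r$ linear conditions. For $F+Z\in\cM_2$ with $Z=(z_1,z_2)\to0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\ip{\nu_1}{z_1}+\ip{\nu_2}{z_2}=O(\|Z\|^2),\qquad \ip w{z_1}=o(\|Z\|^2).
\end{equation}
Take the labels $y_1=f_1+\eps\nu_1+Rw$ and $y_2=f_2+\eps\nu_2$, with $0<\eps\le1$. Moving from $F$ to $F+Z$ changes the losses by
\[
\Delta_1=\|z_1\|^2-2\ip{\eps\nu_1+Rw}{z_1},\qquad \Delta_2=\|z_2\|^2-2\eps\ip{\nu_2}{z_2}.
\]

Stationarity along $\mathcal T$ shows that only equal weights could support $F$. Since $w\in\cH$, some $g\in\cM_1$ has $\ip wg>0$, whereas $\ip w{f_1}=0$ by \eqref{eq:pin}. Fix $R$ so large that the pair $(g,g)$ has $\Delta_1+\Delta_2<0$ for all $\eps\le1$. Then $F$ is unsupported.

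By full exploration, for each $\eps$ there is $Z_\eps\ne0$ with $F+Z_\eps\in\cM_2$ and $\Delta_1,\Delta_2\le0$. These inequalities keep $Z_\eps$ bounded, and any limit point $(z_1,z_2)$ as $\eps\to0$ has $z_2=0$. Then $f_1+z_1$ lies in a feature space through $f_2$, so $\ip w{z_1}=0$ by \eqref{eq:pin}. The inequality $\Delta_1\le0$ now gives $z_1=0$. Hence $Z_\eps\to0$. But then \eqref{eq:taylor} gives $\Delta_1+\Delta_2=(1-o(1))\|Z_\eps\|^2>0$, a contradiction. This proves the claim.

Consequently $\mathcal Z$ contains a product $O_1\times O_2$ of nonempty open subsets of $O$. For $f\in O_1$, \eqref{eq:pin} places $O_2$ inside the $e$-dimensional linear space $T_f\cM_1$. So $\cM_1$ coincides with a linear subspace near each point of $O_2$.

As $O$ was arbitrary, points with this property are dense in $\cM_1$. They form a definable set, and the subspace is constant on each of its finitely many components. Let $H_1,\dots,H_m$ be the maximal ones among these subspaces. Then $\dim H_j\le d$ and $\cM_1\subseteq\bigcup_jH_j$, so every feature space lies in some $H_j$. Since $r>2d$, we have $m\ge2$, and no two of the $H_j$ span $\cH$.

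\textbf{Step 2: a constraint on Pareto optima.}\quad
Let $F=(f_1,f_2)$ be Pareto optimal for some labels $(y_1,y_2)$. Suppose that all feature spaces at distance at most $\|f_2-y_2\|$ from $y_2$ lie in a proper subspace $\cH_0$ of $\cH$. We claim that $f_2$ is a nearest point of $\cM_1$ to $y_2$.

Otherwise, let $f'\in\cM_1$ be strictly closer to $y_2$. Take a nonzero $w\in\cH\cap\cH_0^\perp$ and replace $y_1$ by $y_1+Rw$. Up to a constant, this changes the first loss of a pair $(g_1,g_2)$ by $-2R\ip w{g_1}$. The change is zero for all pairs that are at least as good as $F$ on task 2. So $F$ remains Pareto optimal.

Comparison with $(f',f')$ shows that any weights supporting $F$ have $\lambda_1\ge c$, for some $c>0$ independent of $R$. For large $R$, a pair $(g,g)$ with $\ip wg>0$ beats $F$ under all such weights. This contradicts full exploration.

\textbf{Step 3: $\cM_2=\bigcup_jH_j\times H_j$.}\quad
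Fix $j$. The points of $H_j$ that lie in no other $H_i$ are dense in $H_j$. Choose one such point $f$ for which $\cM_1$ contains a ball of $H_j$ centered at $f$. Shrink the ball so that its radius is below the distance from $f$ to the other $H_i$.

For $f'$ in this ball, take the labels $(y_1,y_2)=(f',f)$. A Pareto optimum that is at least as good as $(f',f')$ has the form $(f',f_2)$ with $\|f_2-f\|\le\|f'-f\|$. Step 2 with $\cH_0=H_j$ gives $f_2=f$. So $f$ and $f'$ lie in a common feature space. Taking linear combinations, $H_j\times\{f\}\subseteq\cM_2$.

In particular $H_j\subseteq\cM_1$, so the same argument applies to a dense set of $f\in H_j$. Since $\cM_2$ is closed, it contains $H_j\times H_j$.

\textbf{Step 4: the contradiction.}\quad
Choose $y_2$ whose distances to the $H_j$ are distinct, and order the $H_j$ by increasing distance. Take $y_1\in H_2\setminus H_1$. Any pair at least as good as $F=(y_1,\Pi_{H_2}y_2)$ has first component $y_1$, so it does not lie in $H_1\times H_1$. It must therefore equal $F$, and $F$ is Pareto optimal. Step 2 with $\cH_0=H_1+H_2$ says that $\Pi_{H_2}y_2$ is a nearest point of $\cM_1$ to $y_2$. This is false, since $H_1$ is closer. \qed

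\subsection{Proof of sharpness in Theorem~\ref{thm:two}}

\begin{proof}
Identify $\R^n$ with the $2b\times b$ matrices. For $\theta\in\R^{2b}$, let the features be $\theta e_1^\top,\dots,\theta e_b^\top$. Then $q=b$, $d=4b$ and $r=2b^2=d^2/8$.

For unit $\theta$, a task with label matrix $Y_i$ has gain $\ip{Y_iY_i^\top}{\theta\theta^\top}$. Mixtures of feature spaces thus correspond to real positive semi-definite matrices of trace one. The extreme-point argument of Appendix~\ref{app:suff} uses only that the gains are linear in this matrix. With $\F=\R$ and $k=2$, it shows that the encoder is $2$-scalarizable.
\end{proof}

\end{document}
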